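# On the Mean–Variance Complexity of Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Li argued that $\ell_1$ regularized boosting approximately maximizes the mean of the margins while minimizing their variance, and they replaced it by one quadratic program. Their argument assumes Gaussian margins. We drop this assumption and determine, up to logarithmic factors, how many reweighted mean–variance programs boosting needs. At temperature $T$, the hinge and logistic losses can be minimized to accuracy $\varepsilon$ with $\tilde O((\varepsilon T)^{-1/2})$ programs, and for $\varepsilon\ge T$ no black-box booster does better. The exponential loss needs $\tilde\Theta(1/T)$ programs. Classifying data that have margin $\gamma$ needs $\tilde\Theta(\gamma^{-1/2})$. The square-root upper bounds follow from a general result: an average of convex Lipschitz losses, over any convex set of bounded vectors, can be minimized to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ weighted least-squares problems, in any dimension. Reweighting thus gives nonsmooth losses the accelerated rate of smooth ones. The lower bounds persist for parallel boosters and for programs that use any fixed number of higher moments.

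## 1 Introduction

The success of AdaBoost [1] is usually explained through the margins of the training examples [2]. Maximizing the smallest margin alone can hurt [3], and Reyzin and Schapire [4] suggested attending to the average margin as well. Shen and Li [5] made this concrete. If the margins are Gaussian, the logarithm of the exponential loss is a combination of their mean and variance, so boosting reduces to one quadratic program, AdaBoost-QP. The mean and variance of the margins have since been used both in algorithms and in generalization bounds [6], [7].

As Shen and Li note, the Gaussian assumption need not hold. Without it, one can reweight the examples and solve another mean–variance program. LogitBoost [8] and standard solvers for $\ell_1$ regularized logistic regression [9] also proceed through weighted least-squares fits. We ask how many such programs are needed.

Two kinds of answers are known. The first is independent of the dimension and of the feasible set. For a Lipschitz loss of bounded margins, Nesterov's smoothing [10] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ unweighted projections. At temperature $T$ this gives $O(1/(\varepsilon T))$ programs for the hinge loss. Newton methods with a bounded step [11] need $O(T^{-1}\log(1/\varepsilon))$ steps for the logistic and exponential losses.

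The second kind uses the size or the geometry of the problem. With a bound on a Euclidean distance to the optimum, higher-order acceleration gives the exponents $4/5$ [12] and $2/3$ [13] for related regression problems. Matrix games can be solved with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products [14]. Reweighted least squares solves $\ell_1$ regression on $M$ examples to relative error $\varepsilon$ in $\tilde O(M^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ steps [15], [16]. Interior-point methods take $\tilde O(\sqrt{\mathrm{rank}})$ steps [17]. To our knowledge, no dimension-free bound better than $O(1/\varepsilon)$ was known for general Lipschitz losses over general convex sets.

This paper makes three contributions.

1. We minimize any average of convex Lipschitz losses with $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ mean–variance programs. The bound does not depend on the number of examples or of weak classifiers.
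2. We prove that the exponent $1/2$ is optimal for black-box boosters. Skewness, kurtosis or any fixed number of further moments do not improve it.
3. We show that the exponential loss, for which the mean–variance approximation was proposed, needs quadratically more programs than the hinge and logistic losses at constant accuracy.

Our algorithm alternates diagonal reweighting with accelerated gradient descent, as does the $\ell_p$ regression method of Bubeck, Cohen, Lee and Li [18], whose bound depends on $M$. Acceleration with least-squares projections was used for flows in [19]. A square-root trade-off between additive error and iterations also underlies the flow algorithm of [20], whose steps solve mixed $\ell_2$–$\ell_p$ problems. One of our two potentials is modeled on the usual centrality estimate for interior-point methods.

Throughout, $\mathbb E$ is the average over a finite, possibly weighted, training set of $M$ examples $(x,y)$ with $y=\pm1$. We write $t_+=\max\{t,0\}$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

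Section 2 reviews the boosting problems and defines mean–variance programs. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Boosting Algorithms and Mean–Variance Programs

Let $h_1,\dots,h_N$ be weak classifiers with values $\pm1$, and suppose that their negatives may also be used. A *vote* is then a vector $w$ with $\|w\|_1\le1$, and its margin on an example is

$$\varrho_w=y\sum_j w_jh_j(x)\in[-1,1].$$

The margin vectors of all votes form a compact convex set $\mathcal Z$ that contains $0$. Regularized boosting at temperature $T\in(0,1]$ solves

$$\min_{z\in\mathcal Z}\ \mathbb E\,\psi(z/T).\tag{1}$$

The loss $\psi(t)$ is $e^{-t}$ for AdaBoost$_{\ell1}$ and $\ln(1+e^{-t})$ for LogitBoost. It is $(1-t)_+$ for soft-margin LPBoost with a fixed margin threshold. AdaBoost-QP [5] replaces (1) by the minimization of $\frac12\operatorname{var}(z)-T\,\mathbb Ez$.

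**Definition 2.1.** A *mean–variance program*, with a weight $u\ge0$ and a target $\tau$ on each example, is

$$\min_{z\in\mathcal Z}\ \Psi(z),\qquad \Psi(z)=\mathbb E\,[u\,(z-\tau)^2].$$

An answer $z\in\mathcal Z$ is *$\delta$-accurate* if $\Psi(z)\le(1+\delta)\min\Psi$.

When $\mathbb Eu=1$, the objective is the weighted variance of $z-\tau$ plus its squared weighted mean. For $u\equiv1$ and constant $\tau$, the optimality conditions are those of AdaBoost-QP with $T=\tau-\mathbb Ez$.

The following baseline is a special case of the bounded-step Newton analysis in [11]. We include a proof that uses only Definition 2.1.

**Proposition 2.1.** *For the exponential loss, (1) can be solved to accuracy $\varepsilon\le\frac12$ with $O(T^{-1}\log(1/\varepsilon))$ mean–variance programs, answered with $\delta=\varepsilon T/3$.*

*Proof.* Let $f(z)=\mathbb Ee^{-z/T}$, let $z^\star$ be optimal, and start at $z=0$. At the current $z$, solve the program with $u=e^{-z/T}$ and $\tau=z+1$. Given the answer $v$, put $d=(v-z)/2\in[-1,1]$. Move to $z+Td\in\mathcal Z$ if this lowers $f$.

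On $[-1,1]$ we have $1-d+d^2/3\le e^{-d}\le1-d+d^2$. Hence

$$f(z+Td)\le f(z)+\mathbb E[u(d^2-d)].$$

The program minimizes the last term up to an error $\delta f(z)/4\le\delta/4$. Put $d^\star=(z^\star-z)/2$. The feasible choice $d=d^\star/3$ gives that term a value of at most

$$\tfrac13\,\mathbb E[u(e^{-d^\star}-1)]\le-\tfrac T6\big(f(z)-f(z^\star)\big),$$

by convexity of $f$. So each step multiplies the gap by at most $1-T/6$ and adds at most $\delta/4$. ∎

Table 1 summarizes what we prove.

**Table 1.** Mean–variance programs needed by black-box boosters, up to logarithmic factors.

| Task | Programs | Upper bound | Lower bound |
|---|---|---|---|
| Hinge or logistic loss, accuracy $T\le\varepsilon\le10^{-3}$ | $(\varepsilon T)^{-1/2}$ | Corollary 3.1 | Theorem 4.2 |
| Exponential lo(ss, small constant accur)acy | $T^{-1}$ | Proposition 2.1 | Theorem 4.2 |
| Small constant error on data with margin $\gamma$ | $\gamma^{-1/2}$ | Corollary 3.1 | Theorem 4.1 |

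## 3 Boosting by Reweighted Mean–Variance Programs

We state the main result for a general feasible set. Boosting is the case $R=1$.

**Theorem 3.1.** *Let $\mathcal Z\subseteq[-R,R]^M$ be compact and convex, with $0\in\mathcal Z$ and $R\ge1$. Let each example have a convex 1-Lipschitz loss $\ell$, and let $0<\varepsilon\le\frac12$. Algorithm 1 solves*

$$O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\log(R/\varepsilon)\big)$$

*mean–variance programs over $\mathcal Z$, each with $\delta=(\varepsilon/R)^{O(1)}$. It returns $z\in\mathcal Z$ such that*

$$\mathbb E\,\ell(z)\le\mathbb E\,\ell(z^\star)+\varepsilon\qquad\text{for every }z^\star\in\mathcal Z\cap[-1,1]^M.$$

*The programs use only $O(\log(1/\varepsilon))$ different weight vectors.*

### 3.1 Reduction to absolute values

For each example, let $b\in[-1,1]$ be a random threshold whose distribution function on $[-1,1)$ is $(1+\ell')/2$, where $\ell'$ is the right derivative. Comparing derivatives shows that

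$$\ell(t)\le\text{const}+\mathbb E_b|t-b|,$$

with equality on $[-1,1]$. It therefore suffices to minimize $\mathbb E|z-b|$.

In this section $\mathbb E$ also averages over $b$. We call $r=z-b$ the *residual*, and write $r',r^\star,r^\circ$ for the residuals of $z',z^\star,z^\circ$.

### 3.2 Moving the kink of the loss

Smoothing $|r|$ over a width $\varepsilon$ creates curvature $1/\varepsilon$. A residual that is far from zero can be smoothed over a much larger width, provided that it does not shrink by more than half. Moving halfway to the optimum respects this restriction, up to an error controlled by the current gap.

To use this idea, we keep a nonzero *anchor* $a$ for each pair of an example and a threshold. Define

$$\Gamma(r,a)=|r-a|+|a|.$$

This is an absolute value whose kink has been moved to $a$. We use three elementary properties:

- $\Gamma$ is jointly convex.
- $\Gamma$ is 2-Lipschitz in $a$.
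- $\Gamma(r,ta)$ is nondecreasing in $t\ge0$, and equals $|r|$ at $t=0$.

Fix $\mu>0$. The anchors will satisfy $|a|\ge\mu$. Put $\kappa=\mu/|a|$, and let $U$ be random:

$$U\sim\begin{cases}\text{uniform on }[\frac14,\frac12]&\text{with probability }1-\kappa,\\ \text{uniform on }[-8,8]&\text{with probability }\kappa.\end{cases}$$

The surrogate loss is

$$\phi(r)=\mathbb E_U\,\Gamma(r,Ua).$$

The first component of $U$ smooths the loss. The second gives a residual a slight incentive to grow, as a logarithmic barrier would.

The density of $Ua$ is at most $4/|a|$, so $0\le\phi''\le8/|a|$. The second component has mean absolute value $4$, and $\kappa|a|=\mu$. The three properties of $\Gamma$ then give

$$\Gamma(r,a/4)-\mu/2\ \le\ \phi(r)\ \le\ \Gamma(r,a/2)+8\mu.\tag{2}$$

Give each example the weight $u=\mathbb E_b[1/|a|]$, and use the inner product $\langle v,v'\rangle=\mathbb E[uvv']$. Around the current point $z$, define

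$$F(v)=\mathbb E\,\phi(v-b)+\tfrac\lambda2\|v-z\|^2.\tag{3}$$

For $\lambda\le1$, this function is $\lambda$-strongly convex and has a 9-Lipschitz gradient in this inner product. A projection onto $\mathcal Z$ in the same inner product is a mean–variance program.

---

**Algorithm 1.** Boosting by reweighted mean–variance programs.

**Input:** accuracy $\varepsilon$.

**Initialization:** $\mu=\varepsilon/100$, $\lambda=\mu/100$, $z=0$, $a\equiv1$.

**Repeat** $\lceil5\ln(1/\mu)\rceil$ times:

1. Form $F$ as in (3), and find $z'\in\mathcal Z$ such that
$$\langle\nabla F(z'),v-z'\rangle\ge-\mu\quad\text{for all }v\in\mathcal Z.\tag{4}$$
2. For each pair, let $a'$ be whichever of $r'$, $a/4$ and $\mu$ has the largest absolute value.
3. Replace $(z,a)$ by $(z',a')$.

**Output:** the iterate with the smallest $\mathbb E|r|$, counting the initial one.

---

The anchors always satisfy $\max\{\mu,|r|\}\le|a|\le R+1$. Step 1 is standard accelerated gradient descent, and Appendix A proves the following bound for it.

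**Lemma 3.1.** *Step 1 can be carried out with $O(\mu^{-1/2}\log(R/\mu))$ mean–variance programs, all with the weights $u$ and with $\delta=(\mu/R)^{O(1)}$.*

### 3.3 Logarithmically many reweightings suffice

Fix $z^\star\in\mathcal Z\cap[-1,1]^M$ and put $f^\star=\mathbb E|r^\star|$. If some iterate has $\mathbb E|r|<f^\star$, there is nothing to prove. We therefore assume that all iterates have $\mathbb E|r|\ge f^\star$.

We track two nonnegative quantities:

$$G=\mathbb E\,\Gamma(r,a)-f^\star,\qquad W=\mathbb E\,\frac{|r^\star|}{|a|}.$$

The first bounds the current gap. The second measures how far the anchors fall short of the residuals of $z^\star$. Primes denote values after one iteration.

**Lemma 3.2.** *With $D=W+1+G/2$,*

$$G'\le\tfrac12G+\tfrac12\lambda D+12\mu,\tag{5}$$

$$\mu W'\le\tfrac14\mu W+8G+4\lambda D+144\mu.\tag{6}$$

*Proof.* We compare $z'$ with the midpoint $z^\circ=(z+z^\star)/2$. Since $|r^\star|\le2$ and $|r|\le|a|$,

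$$\|z^\circ-z\|^2\le\tfrac12\mathbb E\frac{(r^\star)^2}{|a|}+\tfrac12\mathbb E\frac{r^2}{|a|}\le W+\tfrac12(f^\star+G)\le D.\tag{7}$$

*The gap.* Joint convexity gives

$$\Gamma(r^\circ,a/2)\le\tfrac12\Gamma(r,a)+\tfrac12|r^\star|.$$

By (4) and convexity, $F(z')\le F(z^\circ)+\mu$. With (2) and (7), this yields

$$\mathbb E\,\phi(r')\le f^\star+\tfrac12G+\tfrac12\lambda D+9\mu.$$

Each of the three choices of $a'$ satisfies $\Gamma(r',a')\le\Gamma(r',a/4)+2\mu$. By (2), this is at most $\phi(r')+\frac52\mu$. This proves (5).

*The anchors.* For each pair, put

$$\sigma=\operatorname{sign}(r'-Ua),\qquad p=\mathbb E_U\sigma=\phi'(r').$$

Apply (4) with $v=z^\circ$. Since $\langle z'-z,z^\circ-z'\rangle\le\frac14\|z^\circ-z\|^2$, we obtain

$$\mathbb E[p(r^\circ-r')]\ge-\tfrac14\lambda D-\mu.\tag{8}$$

We now bound the left side from above. From $\sigma(r'-Ua)=|r'-Ua|\ge|r'|-|Ua|$ we get

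$$|r'|-\sigma r'\le|Ua|-\sigma Ua.$$

On the first component of $U$, the right side is at most $\frac12(|a|-\sigma a)$. The second component contributes at most $8\kappa|a|=8\mu$ to its expectation. As $|a|-\sigma a\ge0$ always,

$$-pr'\le-|r'|+\tfrac12(|a|-pa)+8\mu.$$

We also have

$$pr\le\Gamma(r,a)-(|a|-pa),\qquad pr^\star\le|r^\star|-(1-|p|)|r^\star|.$$

Add these three inequalities with weights $1,\frac12,\frac12$. The terms $|a|-pa$ cancel. Taking expectations and using $\mathbb E|r'|\ge f^\star$ gives

$$\mathbb E[p(r^\circ-r')]\le\tfrac12G-\tfrac12\mathbb E[(1-|p|)|r^\star|]+8\mu.$$

Together with (8), this gives

$$\mathbb E[(1-|p|)|r^\star|]\le G+\tfrac12\lambda D+18\mu.\tag{9}$$

Suppose that $|r'|\le4|a|$. Then $Ua$ falls on each side of $r'$ with probability at least $\kappa/4$, so $1-|p|\ge\mu/(2|a|)$. Since $|a'|\ge|a|/4$, it follows that $\mu/|a'|\le8(1-|p|)$.

If instead $|r'|>4|a|$, then $|a'|>4|a|$. In both cases,

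$$\frac{\mu}{|a'|}\le\frac{\mu}{4|a|}+8(1-|p|).$$

Multiplying by $|r^\star|$ and using (9) proves (6). ∎

*Proof of Theorem 3.1.* Let $\Pi=G+\mu W/32$. By Lemma 3.2 and $\lambda=\mu/100$,

$$\Pi'\le\tfrac34G+\tfrac1{128}\mu W+\tfrac58\lambda\big(W+1+\tfrac12G\big)+16.5\mu\le0.8\,\Pi+17\mu.$$

Initially $G\le3$ and $W\le2$, so $\Pi\le4$. After $\lceil5\ln(1/\mu)\rceil$ iterations,

$$\mathbb E|r|-f^\star\le\Pi\le4\mu+85\mu<\varepsilon.$$

Lemma 3.1 gives the number of programs. ∎

### 3.4 Consequences for boosting

**Corollary 3.1.** *Let $0<\varepsilon,\theta,\nu\le\frac12$.*

1. *For the hinge and logistic losses, $O\big((\varepsilon T)^{-1/2}\log^2\frac1{\varepsilon T}\big)$ programs solve (1) to accuracy $\varepsilon$.*
2. *The same number of programs gives a vote whose training error is at most $\varepsilon$ plus the optimal exponential loss at temperature $T$.*
3. *Suppose that some vote has margin at least $\gamma$ on every example. Then $\tilde O((\gamma\theta\nu)^{-1/2})$ programs give a vote with margin at least $(1-\theta)\gamma$ outside a set of weight $\nu$. Moreover, $O(\gamma^{-1/2}\log^2(2/\gamma)\log M)$ programs give a weighted majority of votes with no training error.*

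*Proof.* For part 1, apply Theorem 3.1 to $\ell(t)=T\psi(t/T)$ with accuracy $\varepsilon T$.

For part 2, do the same with the MadaBoost loss [21], which is $e^{-t}$ for $t\ge0$ and $1-t$ for $t<0$. It is convex and 1-Lipschitz, and it lies between the classification loss and $e^{-t}$.

For part 3, take $\ell(t)=(\gamma-t)_+$ with accuracy $\gamma\theta\nu$, and apply Markov's inequality. With $\theta=\frac12$ and $\nu=\frac14$, this achieves error at most $\frac14$ under any weighting of the examples. So $O(\log M)$ rounds of AdaBoost [1] remove all errors. ∎

For comparison, a booster that only calls a weak learner needs order $\gamma^{-2}$ rounds in the worst case, even with parallel calls [22], [23].

Over a Euclidean ball, the programs reduce to linear algebra.

**Corollary 3.2.** *Suppose that $\|x\|_2\le1$ on every example. For convex 1-Lipschitz losses, $\mathbb E\,\ell(y\,w^\top x)$ can be minimized over $\|w\|_2\le1$ to accuracy $\varepsilon$ by solving $\tilde O(\varepsilon^{-1/2})$ linear systems.*

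*Proof.* Appendix A uses each program only up to an additive error $\zeta=\varepsilon^{O(1)}$. Let $w_\nu$ minimize $\Psi+\nu\|w\|_2^2$, which takes one linear system. If $w_\nu$ is feasible, its error is at most $\nu(1-\|w_\nu\|_2^2)$.

If $w_\zeta$ is feasible, we are done. Otherwise, bisect on $\nu$ between $\zeta$ and the feasible value $\|\mathbb E[u\tau yx]\|_2$. The norm $\|w_\nu\|_2$ is nonincreasing in $\nu$, and $\nu\|w_\nu\|_2$ is nondecreasing. Hence the error at the feasible endpoint is at most twice the length of the interval, and $O(\log(1/\varepsilon))$ steps suffice. ∎

This covers soft-margin support vector machines and least absolute deviation regression.

## 4 Lower Bounds

We adapt the black-box model of Long and Servedio [23], in which a booster knows an example only through its label and the outputs of the classifiers it has received. We allow programs that are more general than those of Definition 2.1.

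**Definition 4.1.** A *black-box booster of degree $k\ge2$* works in rounds. In each round it submits any number of programs

$$\min_{\|w\|_1\le1}\ \Psi(w),\qquad\Psi(w)=\mathbb E\,\pi(\varrho_w).$$

On each example, $\pi$ is a nonnegative convex polynomial of degree at most $k$. Its coefficients may depend arbitrarily on the label and on the outputs of the weak classifiers *seen* so far. The booster receives a $\delta$-accurate answer $w$ to each program, where $0<\delta<1$. Every weak classifier with a nonzero weight in an answer becomes seen. The final classifier is any function of the outputs of the seen weak classifiers.

The algorithms of Sections 2 and 3 have degree 2. The answers constructed below work for every outcome of the booster's random choices, so randomization does not help.

### 4.1 A chain of weak classifiers

Fix an integer $L\ge1$ and $0<\gamma\le\frac14$. Put

$$q=\gamma/L,\qquad m_j=2\gamma-jq\quad(0\le j\le L).$$

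The label $y$ is a fair sign, independent of the following construction.

*A martingale.* Let $X_0=m_0$. If $X_{j-1}=m_{j-1}$, then $X_j$ *jumps* to $1$ with probability $q/(1-m_j)$, and equals $m_j$ otherwise. After a jump the process stays at $1$. This is a martingale with $X_L\ge\gamma$, and its increments have conditional variance at most $q$. The probability of no jump is

$$\frac{1-m_0}{1-m_L}\ge1-2\gamma.$$

*Noise.* Let $\xi_1,\dots,\xi_{L-1}$ be independent of one another and of the martingale. Each takes two values and satisfies

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\le q,\qquad|\xi_j|\le\eta.$$

Put $\xi_L=0$. Set $S_j=1$ if $X_j=1$, and $S_j=m_j+\xi_j$ otherwise.

*Weak classifiers.* There are $L$ blocks of $n$ weak classifiers. In block $j$, the vector of the $n$ values $yh(x)$ is a uniformly random sign vector with average $S_j$. These vectors are drawn independently, given all the variables above. In our applications the values of $S_j$ are rational, and $n$ is twice a common denominator. The example $x$ is the list of all $nL$ outputs.

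This defines a finite weighted training set, with decision stumps as the weak classifiers. The uniform vote on block $L$ has margin $S_L=X_L\ge\gamma$ on every example.

All blocks have the same average margin, but later blocks have more jumps. A polynomial loss penalizes these large *positive* margins, and so it can be answered without going far along the chain.

Put

$$C=1024k^4,\qquad B=1+\lceil C\ln(C/\delta)\rceil.$$

**Lemma 4.1.** *Suppose that $\eta+q\le1/(16k^2)$. If the coefficients of a program depend only on $y$ and the first $t$ blocks, it has a $\delta$-accurate answer supported on the first $t+B$ blocks.*

*Proof.* We may assume $t+B<L$. Let $\mathcal F_s$ be generated by $y$, by $X_1,\dots,X_s$ and by the first $s$ blocks.

We first show that, for $s<L$ and every convex polynomial $Q$ of degree at most $k$ with $Q(0)=Q'(0)=0$,

$$\mathbb E[Q(S_{s+1}-X_s)\mid\mathcal F_s]\le C\,\mathbb E[Q(X_{s+1}-X_s)\mid\mathcal F_s].\tag{10}$$

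Both sides vanish if $X_s=1$. Otherwise put $d=1-m_s\ge\frac12$. The variable $S_{s+1}-X_s$ lies in $I=[-\eta-q,d]$ and has conditional second moment at most $2q$. The left side of (10) is therefore at most $qH$, where $H=\max_IQ''$.

Markov's polynomial inequality states that $\max_I|P'|\le(2k^2/|I|)\max_I|P|$ for polynomials of degree at most $k$. Applied to $Q''$, it shows that $Q''\ge H/2$ on a subinterval of $I$ of length $1/(8k^2)$. At least half of this subinterval lies in $[0,d]$. Hence

$$Q(d)=\int_0^d(d-v)Q''(v)\,dv\ge\frac H2\cdot\frac1{2(16k^2)^2}=\frac HC.$$

A jump has probability at least $q$, and $Q\ge0$. So the right side of (10) is at least $qH$, which proves (10).

Now let $w$ solve the program exactly. For $s\ge t$, put

$$Y_s=\mathbb E[\varrho_w\mid\mathcal F_s],\qquad E_s=\mathbb E\,\pi(Y_s).$$

By Jensen's inequality, $0\le E_t\le\dots\le E_L=\Psi(w)$.

Fix $s<L$, and let $\omega$ be the sum of the signed weights in the blocks after block $s$. Then $Y_s$ is the contribution of the first $s$ blocks plus $\omega X_s$. Form $w^{(s)}$ by keeping the weights of the first $s$ blocks, spreading $\omega$ uniformly over block $s+1$, and dropping the later blocks. This is a vote, and its margin is $Y_s+\omega(S_{s+1}-X_s)$.

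Take $Q(v)=\pi(Y_s+\omega v)-\pi(Y_s)-\pi'(Y_s)\omega v$. The linear terms have conditional mean zero, so

$$\Psi(w^{(s)})=E_s+\mathbb E\,Q(S_{s+1}-X_s).$$

Also $\mathbb E[Y_{s+1}\mid\mathcal F_s,X_{s+1}]=Y_s+\omega(X_{s+1}-X_s)$, so Jensen's inequality gives

$$E_{s+1}\ge E_s+\mathbb E\,Q(X_{s+1}-X_s).$$

By (10) and the optimality of $w$,

$$\Psi(w)\le\Psi(w^{(s)})\le E_s+C(E_{s+1}-E_s).\tag{11}$$

With $g_s=\Psi(w)-E_s$, this implies $g_{s+1}\le(1-1/C)g_s$. Since $g_t\le\Psi(w)$, a second use of (11) gives

$$\Psi(w^{(s)})\le\Psi(w)+Cg_s\le\big(1+Ce^{-(s-t)/C}\big)\Psi(w).$$

Take $s=t+B-1$. ∎

With these answers, a booster that uses fewer than $L/B$ rounds never sees block $L$. We now choose the noise in two ways so that the earlier blocks are not enough.

### 4.2 Classification needs about $\gamma^{-1/2}$ rounds

**Theorem 4.1.** *Let $L$ be a perfect square and $\gamma=(200L)^{-2}$. There is a training set with $\operatorname{poly}(1/\gamma)$ weak classifiers on which some vote has all margins at least $\gamma$, and for which the following holds. For every $k$ and $\delta$, there are $\delta$-accurate answers such that every black-box booster of degree $k$ with fewer than*

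$$\frac LB=\Omega\!\left(\frac{\gamma^{-1/2}}{k^4\log(k/\delta)}\right)$$

*rounds has error greater than $0.49$.*

*Proof.* Put $\sigma=\sqrt q=1/(200L^{3/2})$. Choose $\xi_j$ so that $m_j+\xi_j$ takes the values $\pm\sigma$ and has mean $m_j$. This is possible because

$$m_j/\sigma\le1/(100\sqrt L).$$

The variance is at most $q$, and we may take $\eta=2\sigma$.

If $k^4>L$, no round is allowed and the error is $\frac12$. Otherwise $\eta+q\le3\sigma\le1/(16k^2)$, so Lemma 4.1 applies.

The first $L-1$ blocks carry information about $y$ only through their averages $yS_j$. Condition on the absence of a jump, which is independent of $y$. Given $y$, these averages are independent, take the values $\pm\sigma$, and have means $ym_j$. The Hellinger affinity between their joint laws for the two labels is

$$A=\prod_{j<L}\sqrt{1-m_j^2/\sigma^2}.$$

The total variation distance is at most

$$\sqrt{1-A^2}\le\Big(\sum_{j<L}m_j^2/\sigma^2\Big)^{1/2}\le0.01.$$

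Every function of these blocks therefore has error at least $(1-2\gamma)\cdot0.99/2>0.49$. ∎

In particular, a single AdaBoost-QP can fail on separable data. For small $\gamma$, an answer with relative error $\exp(-\Omega(\gamma^{-1/2}))$ may misclassify more than 49% of the examples.

### 4.3 The dependence on the accuracy and on the loss

**Theorem 4.2.** *Fix $k$. Let $1/T$ be a sufficiently large integer, let $c=\lceil2\ln(1/T)\rceil$, and let $0<\varepsilon\le10^{-3}$. Consider black-box boosters of degree $k$ that output a vote of seen weak classifiers. In each case below, there are a training set and $\delta$-accurate answers that force at least $L/B$ rounds.*

1. *Solving (1) to accuracy $\varepsilon$ for the hinge or logistic loss, with*
$$L=\left\lfloor\min\left\{\frac1{40c\sqrt{\varepsilon T}},\ \frac1{768k^2c^2T}\right\}\right\rfloor.$$
2. *Solving (1) to accuracy $0.4$ for the exponential loss, with*
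$$L=\left\lfloor\frac1{768k^2c^2T}\right\rfloor.$$

*Proof.* Put

$$\gamma=cT,\qquad\eta=24c\gamma L,\qquad p=\frac{q}{2\eta^2}.$$

Let $\xi_j=-\eta$ with probability $p$, and $\xi_j=\eta p/(1-p)$ otherwise. In both cases $L^2\ge1/(24c^2T)$ for small $T$, so

$$pL=\frac1{1152c^3TL^2}\le\frac1{48c}.$$

Hence $\mathbb E\xi_j^2\le2\eta^2p=q$, and the positive value of $\xi_j$ is at most $2\eta p\le\gamma$. Also $q\le\gamma\le\eta\le1/(32k^2)$, so Lemma 4.1 applies.

For all three losses, the uniform vote on block $L$ has loss at most $e^{-c}\le T^2$. Consider instead a vote on the first $L-1$ blocks. Let $\omega_j$ be the sum of its weights in block $j$, and let $\omega=\sum_j\omega_j$.

If $\omega\le1/(4c)$, the average margin is $2\gamma\omega\le T/2$. By Jensen's inequality the loss is at least $\psi(\frac12)>0.47$, which proves both claims for such a vote.

Suppose that $\omega>1/(4c)$. Let $A_j$ be the event that there is no jump and that $\xi_j$ is the only negative noise variable. These events are disjoint, and

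$$\Pr(A_j)\ge(1-2\gamma)\,p\,(1-pL)\ge p/2.$$

Since $\sum_j|\omega_j|\le1$, the average margin on $A_j$ is at most $3\gamma-\omega_j\eta$. The losses satisfy $\psi(t)\ge(-t)_+$. By Jensen's inequality on each $A_j$, the loss is at least

$$\frac p{2T}\sum_{j<L}(\omega_j\eta-3\gamma)_+\ge\frac{p(\omega\eta-3\gamma L)}{2T}\ge\frac32\,cpL=\frac1{768c^2TL^2}.$$

In case 1 this exceeds both $2\varepsilon$ and $2T^2$. The gap to the optimum therefore exceeds $\varepsilon$.

In case 2, some $j$ has $\omega_j>1/(4cL)$, so the average margin on $A_j$ is below $-3\gamma$. The exponential loss is then at least $(p/2)e^{3c}$. Here $p=1/(1152c^3TL^3)\ge T^2$ and $e^{3c}\ge T^{-6}$, so the loss is at least $1$. ∎

For $\varepsilon\ge T$, the bound in case 1 is $(\varepsilon T)^{-1/2}$ up to logarithms. The upper bounds use only polynomially small $\delta$, for which $B$ is logarithmic. This completes Table 1, and shows that the exponent in Theorem 3.1 cannot be improved in this model.

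## 5 Discussion and Conclusion

The mean–variance view of boosting does not need Gaussian margins, provided that the program is solved repeatedly with changing weights and targets. For Lipschitz losses the price is about $(\varepsilon T)^{-1/2}$ programs and logarithmically many reweightings. For the exponential loss it is about $1/T$, because rare negative margins can dominate that loss. Its training-error guarantee can still be met at the lower price.

The lower bounds also identify what slows the method down. A vote that is correct everywhere may have a few very large margins. The variance, like every convex polynomial penalty of fixed degree, counts these against it.

Our lower bounds concern black-box access to inexact answers, on weighted training sets of exponential size. They do not restrict algorithms that inspect the whole pool of weak classifiers, and bounds that depend on $M$ can be better on small data sets. We have not optimized constants or run experiments. The logarithmic factors remain open, as do the generalized hinge losses of [5] with exponent greater than one.

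## Appendix A: Proof of Lemma 3.1

We use a restarted form of Nesterov's method, in the variant described by Tseng [24], and account for inexact projections. The squared diameter of $\mathcal Z$ is at most $\rho^2=4R^2/\mu$.

*From values to first-order conditions.* Let $H$ have a $\beta$-Lipschitz gradient, and let $0<\zeta\le\beta\rho^2$. For $v\in\mathcal Z$,

$$H(v)\le\min_{\mathcal Z}H+\frac{\zeta^2}{2\beta\rho^2}\quad\Longrightarrow\quad\langle\nabla H(v),v'-v\rangle\ge-\zeta\ \text{ for all }v'\in\mathcal Z.\tag{12}$$

To see this, apply the quadratic upper bound for $H$ at $v+s(v'-v)$, with $s=\zeta/(\beta\rho^2)$.

*The iteration.* Let $\beta=9$, let $\hat z$ minimize $F$ over $\mathcal Z$, and start from $z_0=v_0\in\mathcal Z$. At step $t\ge0$, put

$$\alpha=\frac2{t+2},\qquad s_t=\frac{2\beta}{t+1},\qquad g=\nabla F\big((1-\alpha)z_t+\alpha v_t\big).$$

Let $v_{t+1}$ answer the program with weights $u$ and target $v_t-g/s_t$, to additive error $\zeta^2/\rho^2$. Set $z_{t+1}=(1-\alpha)z_t+\alpha v_{t+1}$.

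Write $\Delta_t=F(z_t)-F(\hat z)$ and $d_t=\|v_t-\hat z\|^2$. Applying (12) to half the objective of the program gives

$$\langle g,v_{t+1}-\hat z\rangle\le\tfrac{s_t}2\big(d_t-d_{t+1}-\|v_{t+1}-v_t\|^2+2\zeta\big).$$

Smoothness and convexity of $F$ give

$$\Delta_{t+1}\le(1-\alpha)\Delta_t+\alpha\langle g,v_{t+1}-\hat z\rangle+\tfrac{\beta\alpha^2}2\|v_{t+1}-v_t\|^2.$$

Since $\beta\alpha\le s_t$, these combine to

$$(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+2\beta(d_t-d_{t+1}+2\zeta).$$

Strong convexity gives $d_0\le2\Delta_0/\lambda$. Summing over $K=\lceil\sqrt{8\beta/\lambda}\,\rceil$ steps, we obtain $\Delta_K\le\Delta_0/2+4\beta\zeta$.

*Restarts.* The first run starts at $z$, where $0\le F(z)\le5R$. Each later run starts at the last point $z_K$ of the previous one. After $j$ runs the gap is at most $5R\,2^{-j}+8\beta\zeta$.

Choose $\zeta=\mu^2/(32\beta^2\rho^2)$. After $O(\log(R/\mu))$ runs the gap is at most $\mu^2/(2\beta\rho^2)$, and (12) yields (4).

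*Accuracy of the programs.* The weights lie in $[1/(R+1),1/\mu]$ and $|\phi'|\le1$, so the coordinates of $g$ are at most $3R$ in absolute value. Every program thus has

$$\min\Psi\le\Psi(0)\le(K+1)^2R^2/\mu.$$

So $\delta=(\mu/R)^{O(1)}$ gives the required additive error. ∎

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

[2] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

[3] L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 1999.

[4] L. Reyzin and R. E. Schapire. How boosting the margin can also boost classifier complexity. *ICML*, 2006.

[5] C. Shen and H. Li. On the dual formulation of boosting algorithms. *IEEE Trans. Pattern Anal. Mach. Intell.*, 32(12), 2010.

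[6] C. Shen and H. Li. Boosting through optimization of margin distributions. *IEEE Trans. Neural Networks*, 2010.

[7] W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 2013.

[8] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Ann. Statist.*, 2000.

[9] J. Friedman, T. Hastie and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *J. Stat. Software*, 2010.

[10] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[11] S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. Preprint, 2018.

[12] B. Bullins and R. Peng. Higher-order accelerated methods for faster non-smooth optimization. Preprint, 2019.

[13] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

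[14] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[15] H. H. Chin, A. Mądry, G. L. Miller and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

[16] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

[17] Y. T. Lee and A. Sidford. Path finding I: solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1312.6677, 2013.

[18] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*, 2018.

[19] Y. T. Lee, S. Rao and N. Srivastava. A new approach to computing maximum flows using electrical flows. *STOC*, 2013.

[20] T. Kathuria, Y. P. Liu and A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.

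[21] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.

[22] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[23] P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. *J. Mach. Learn. Res.*, 14:3105–3128, 2013.

[24] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
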